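\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\I}{\mathcal I}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bk}{{\bm k}}
\newcommand{\bh}{{\bm h}}
\newcommand{\bl}{{\bm l}}
\newcommand{\bmm}{{\bm m}}
\newcommand{\bx}{{\bm x}}
\newcommand{\bp}{{\bm\varphi}}
\newcommand{\mA}{{\bm A}}
\newcommand{\mG}{{\bm G}}
\newcommand{\mI}{{\bm I}}
\newcommand{\mQ}{{\bm Q}}
\newcommand{\mS}{{\bm S}}
\newcommand{\mV}{{\bm V}}
\newcommand{\mX}{{\bm X}}
\newcommand{\mY}{{\bm Y}}
\newcommand{\mZ}{{\bm Z}}
\newcommand{\dd}{\,\mathrm d}
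\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{The number of random nodes needed for diagonal preconditioning in polynomial ANOVA approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study weighted least-squares approximation by polynomials with a truncated analysis of variance (ANOVA) decomposition. The nodes are i.i.d.\ and either uniformly distributed, with the Legendre basis, or Chebyshev distributed, with the Chebyshev basis. For every grouped index set and every failure probability $\delta\le1/2$ we determine how many nodes are needed until some diagonal preconditioner achieves a prescribed condition number. The upper and lower bounds agree up to a factor that depends only on this condition number and on the superposition threshold $s$. For uniform nodes in dimension $d$ and all terms of order at most $s$ with bandwidth $N$, the order is $(dN)^s+N^{2s}\log(d/\delta)$. It is attained by weights that are computed from the nodes by an explicit recursion.
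\end{abstract}

\section{Introduction}\label{sec:intro}

A function of many variables can often be learned from scattered data if only a few variables interact at a time. Potts and Schmischke \cite{PS} built an approximation method on this observation. One selects a family $U$ of subsets $\bu\subseteq\{1,\dots,d\}$ with $|\bu|\le s$, represents each ANOVA term $f_\bu$ by a polynomial of degree less than $N_\bu$ in every variable, and fits the resulting $n$ coefficients to $M$ samples by least squares. The system is solved iteratively with fast transforms, see also \cite{BPS}. Both ends of its spectrum therefore matter. The smallest eigenvalue governs the amplification of errors, and the condition number governs the number of iterations.

The nodes are given and cannot be moved, but we are free to weight them. For uniform nodes, \cite{PS} shrinks the cube by a padding parameter $\vartheta\in(0,1)$ and uses the Chebyshev density as a diagonal preconditioner for the Chebyshev basis. The main stability result \cite[Theorem~5, Corollary~7]{PS} is a two-sided eigenvalue estimate under the condition
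\begin{equation}\label{eq:PS}
\frac{M}{\log(2M)}\ \ge\ 48\cdot2^s\,\bigl(\sqrt2+\log(1/\delta)\bigr)\,(2\vartheta-\vartheta^2)^{-d/2}\,n ,
\end{equation}
where $\delta$ is the failure probability. This is exponential in $d$. We show in Remark~\ref{rem:basis} that exponential growth is in general unavoidable if uniform nodes are combined with the Chebyshev basis. For that reason we always use the basis that is orthonormal for the distribution of the nodes.

In this normalization the standard result is due to Cohen, Davenport and Leviatan \cite{CDL}. It asks for $M$ of order $\|K\|_\infty\log(n/\delta)$, where $K$ is the sum of the squared basis functions, see also \cite{CCMNT,Ba,BS} and the survey \cite{KU}. For uniform nodes and all terms of order at most $s$ with bandwidth $N$, this amounts to $d^sN^{2s}\log(dN/\delta)$ nodes for about $(dN)^s$ unknowns. Xu and Zhang \cite{XZ} proved that the quadratic growth in $N$ is necessary for $d=1$, up to a logarithm, while Adcock and Brugiapaglia \cite{AB} found that Monte Carlo nodes perform much better in high dimensions. Sample sizes of order $n\log n$ or $n$ are available if one may choose how the nodes are drawn \cite{CM,CD}, which scattered data rule out. The fourth-moment bounds in \cite{Ol,EME,Tr25} concern the smallest eigenvalue only. The two-sided bounds without a logarithm in \cite{SV,Ti} need uniform moment conditions, and these deteriorate as the degree grows.

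In this paper we determine the order of the required number of nodes. Let $L_1\ge L_2\ge\dots$ be the numbers $N_\bu^{|\bu|}$, $\bu\in U$, in decreasing order. For $0<\delta\le1/2$ we set
\begin{equation}\label{eq:Mstar}
M^\ast(\delta):=
\begin{cases}
\displaystyle\sum_{\bu\in U}N_\bu^{|\bu|}+L_1\log\frac{L_1}\delta&\text{for Chebyshev nodes},\\[3ex]
\displaystyle\max_{\bv}\sum_{\bu\in U,\ \bu\supseteq\bv}N_\bu^{|\bu|+|\bv|}+\max_i L_i^2\log\frac i\delta&\text{for uniform nodes},
\end{cases}
\end{equation}
where $\bv$ runs through all subsets of $\{1,\dots,d\}$. We construct weights in $(0,1]$ such that, with probability at least $1-\delta$, all eigenvalues of the normalized Gram matrix lie in $[1-\eps,1+\eps]$ once $M\ge256\cdot576^s\eps^{-2}M^\ast(\delta)$, see Theorem~\ref{thm:upper}. Conversely, if $M\le c(s,\kappa)M^\ast(\delta)$, then with probability greater than $\delta$ no nonnegative weights give condition number at most $\kappa$, even if they are chosen with knowledge of all nodes, see Theorem~\ref{thm:lower}. The dependence on $d$, $U$, the bandwidths and $\delta$ is thus sharp, logarithms included. We do not claim this for the dependence on $s$ and $\eps$.

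The upper bound comes from Theorem~\ref{thm:general}, which holds for every finite orthonormal system with finite fourth moments. Its proof builds on the barrier method of Batson, Spielman and Srivastava \cite{BSS}, which was carried over to random vectors in \cite{SV}, to online row sampling in \cite{CMP}, and to the choice of nodes in \cite{CD}. The new ingredient is a matrix-valued potential, namely the fourth-moment operator applied to the logarithm of a barrier matrix. It controls in all directions at once how much mass the weights remove.

We proceed as follows. Section~\ref{sec:pre} collects facts about orthogonal polynomials and the matrix logarithm. In Section~\ref{sec:anova} we estimate products of truncated ANOVA decompositions. Section~\ref{sec:method} contains the preconditioner together with the upper and lower bounds, and Section~\ref{sec:examples} evaluates them for some typical index sets.

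\section{Prerequisites and Notation}\label{sec:pre}

We treat both distributions at once with a parameter $\alpha\in\{0,1\}$. Let $\tilde\mu$ be the probability measure on $[-1,1]$ with density $\pi^{-1}(1-x^2)^{-1/2}$ if $\alpha=0$ and with density $1/2$ if $\alpha=1$. Its orthonormal polynomials $\varphi_0=1,\varphi_1,\dots$ are the normed Chebyshev and Legendre polynomials, respectively. We write $\D=\{1,\dots,d\}$, $\mu=\tilde\mu^{\otimes d}$ and $\varphi_\bk(\bx)=\prod_{i\in\D}\varphi_{k_i}(x_i)$. For functions, $\|\cdot\|$ is the $\mathrm L_2$ norm with respect to $\mu$ or $\tilde\mu$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, and $\preceq$ is the semidefinite order.

The even function $K_N:=\sum_{k=1}^{N-1}\varphi_k^2$ satisfies
\begin{equation}\label{eq:Kup}
K_N(x)\le2N^{1+\alpha},
\end{equation}
since $\varphi_k^2\le2$ for $\alpha=0$ and $\varphi_k^2\le2k+1$ for $\alpha=1$. For $\alpha=1$ we also need the classical estimates
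\begin{align}
\varphi_k(\cos\theta)^2&\le\frac2{\sin\theta},&&k\ge1,\ 0<\theta<\pi,\label{eq:bernstein}\\
K_N(\cos\theta)&\ge\frac{cN^2}{1+N\theta},&&N\ge3,\ 0\le\theta\le\pi/2,\label{eq:Klow}
\end{align}
with an absolute constant $c>0$. The first follows from Bernstein's inequality \cite[Theorem~7.3.3]{Sz}. The second, with $1+K_N$ in place of $K_N$, is the standard bound for the Christoffel function \cite{Ne}. The summand $1$ may be dropped for $N\ge3$ because $\varphi_1$ and $\varphi_2$ have no common zero.

\begin{lemma}\label{lem:SN}
For $N\ge2$ there is a positive definite matrix $\mS_N\in\R^{(N-1)\times(N-1)}$ such that $\|f\|_\infty^2\le\bm c^\top\mS_N\bm c$ for all $f=\sum_{k=1}^{N-1}c_k\varphi_k$. We can take $\mS_N=2N\mI$ if $\alpha=0$, and we can achieve $\|\mS_N\|_{\mathrm F}\le8N^2$ if $\alpha=1$.
\end{lemma}

\begin{proof}
Expanding a polynomial $f$ of degree less than $N$ in the Chebyshev basis and applying the Cauchy--Schwarz inequality gives $\|f\|_\infty^2\le\frac{2N}\pi\int_0^\pi f(\cos\theta)^2\dd\theta$. This settles $\alpha=0$.

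Let $\alpha=1$ and $E=\{\theta\in[0,\pi]:\sin\theta\ge1/(4N)\}$. The complement of $E$ has length at most $\pi/(4N)$, so it contributes at most $\|f\|_\infty^2/2$ to the right-hand side. Hence
\[
\|f\|_\infty^2\le\frac{4N}\pi\int_Ef(\cos\theta)^2\dd\theta=\int f^2h\dd\tilde\mu,\qquad h(\cos\theta):=\frac{8N}{\pi\sin\theta}\,\mathbf 1_E(\theta).
\]
We take $\mS_N=(\int h\varphi_k\varphi_l\dd\tilde\mu)_{k,l=1}^{N-1}$, which is positive definite by the last inequality. Bessel's inequality and \eqref{eq:bernstein} yield
\[
\|\mS_N\|_{\mathrm F}^2\le\sum_{k=1}^{N-1}\|h\varphi_k\|^2\le\frac{64N^3}{\pi^2}\int_E\frac{\dd\theta}{\sin^2\theta}\le\frac{512}{\pi^2}N^4\le64N^4.\qedhere
\]
\end{proof}

The derivative of the matrix logarithm at $\mX\succ0$ is the linear map
\[
J_\mX(\mA):=\int_0^\infty(\mX+t\mI)^{-1}\mA\,(\mX+t\mI)^{-1}\dd t.
\]
It preserves the semidefinite order, and $J_\mX(\mI)=\mX^{-1}$. Since the logarithm is operator concave \cite[Chapter~V]{Bh}, we have
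\begin{equation}\label{eq:concave}
\log\mX'-\log\mX\preceq J_\mX(\mX'-\mX)\qquad\text{for all }\mX,\mX'\succ0.
\end{equation}
We also use Lieb's concavity theorem in the form given by Tropp \cite[Corollary~3.3]{Tr12}. For a fixed symmetric matrix $\mA$ and a random symmetric matrix $\mZ$ it states that
\begin{equation}\label{eq:lieb}
\E\tr\exp(\mA+\mZ)\le\tr\exp\bigl(\mA+\log\E\,\e^{\mZ}\bigr).
\end{equation}

\begin{lemma}\label{lem:rankone}
Let $\mX\succ0$, let $\bp$ be a vector, $\sigma=\bp^\top\mX^{-1}\bp$, and let $a\in\R$ with $1+a\sigma>0$. Then $\mX+a\bp\bp^\top\succ0$. The matrix $\bm\Delta=\log(\mX+a\bp\bp^\top)-\log\mX$ is positive semidefinite for $a\ge0$ and negative semidefinite for $a\le0$. Moreover,
\[
\tr\bm\Delta=\log(1+a\sigma),\qquad\bm\Delta\succeq\frac a{1+a\sigma}\,J_\mX(\bp\bp^\top).
\]
\end{lemma}

\begin{proof}
The eigenvalues of $\mX^{-1/2}(\mX+a\bp\bp^\top)\mX^{-1/2}$ are $1+a\sigma,1,\dots,1$. This gives the definiteness and, by taking determinants, the trace. Let $\sigma_t=\bp^\top(\mX+t\mI)^{-1}\bp\in[0,\sigma]$. The integral representation of the logarithm and the Sherman--Morrison formula show that
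\[
\bm\Delta=\int_0^\infty\frac a{1+a\sigma_t}\,(\mX+t\mI)^{-1}\bp\bp^\top(\mX+t\mI)^{-1}\dd t.
\]
The scalar factor has the sign of $a$, and for either sign it is at least $a/(1+a\sigma)$.
\end{proof}

\section{Products of Truncated ANOVA Decompositions}\label{sec:anova}

The ANOVA term of $p=\sum_\bk c_\bk\varphi_\bk$ for $\bu\subseteq\D$ is $p_\bu=\sum_{\supp\bk=\bu}c_\bk\varphi_\bk$, see \cite[Section~3]{PS}. We denote by $\mathrm P_\bz$ the operator that integrates over all variables outside $\bz\subseteq\D$, and we put
\[
\mathrm R_\bz p:=\sum_{\bu\supseteq\bz}\mathrm P_\bz(p_\bu^2).
\]
The next estimate is a bilinear relative of the moment inequalities for canonical $U$-statistics \cite{GLZ} and of global hypercontractivity \cite{KLLM}. We give a direct proof.

\begin{lemma}\label{lem:product}
Let $p$ and $q$ be polynomials whose ANOVA terms of order greater than $s$ vanish. Then
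\[
\|pq\|^2\le36^s\sum_{\bz\subseteq\D}\int(\mathrm R_\bz p)(\mathrm R_\bz q)\dd\mu\qquad\text{and}\qquad\sum_{\bz\subseteq\D}\int\mathrm R_\bz p\dd\mu\le2^s\|p\|^2.
\]
\end{lemma}

\begin{proof}
The second sum equals $\sum_\bu2^{|\bu|}\|p_\bu\|^2$, which proves the second claim. For $\bh,\bl\in\N_0^d$ we set
\[
p_{\bz,\bh,\bl}:=\sum_{\supp\bk=\bz}c_{\bk+\bh+\bl}\,\varphi_\bk
\]
if $\bz$, $\supp\bh$ and $\supp\bl$ are pairwise disjoint, and $p_{\bz,\bh,\bl}:=0$ otherwise. We use the same notation for $q$ and let $F_{\bz,\bl,\bmm}:=\sum_\bh p_{\bz,\bh,\bl}\,q_{\bz,\bh,\bmm}$, which is a function of $\bx_\bz$. Then
\begin{equation}\label{eq:expansion}
pq=\sum_\bz\ \sum_{\supp\bl\,\cap\,\supp\bmm=\emptyset}(F_{\bz,\bl,\bmm})_\bz\,\varphi_\bl\,\varphi_\bmm .
\end{equation}
By bilinearity it suffices to check this for $p=\varphi_\bk$ and $q=\varphi_{\bk'}$. In each coordinate $i$ that belongs to both supports we split $\varphi_{k_i}\varphi_{k_i'}$ into its mean $\delta_{k_i,k_i'}$ and its centered part, and we multiply out. Here $\bz$ is the set of coordinates where the centered part is taken, and $\bh$ is the common restriction of $\bk$ and $\bk'$ to the other shared coordinates. The indices $\bl$ and $\bmm$ are the restrictions to the coordinates that are not shared.

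A nonzero summand in \eqref{eq:expansion} is an ANOVA term for the disjoint union $\bz\cup\supp\bl\cup\supp\bmm$, which has at most $2s$ elements. Such a set has at most $9^s$ ordered partitions into three possibly empty parts, and the summands that belong to one partition are orthogonal. Applying the Cauchy--Schwarz inequality first over the partitions and then over $\bh$, we obtain
\[
\|pq\|^2\le9^s\sum_{\bz,\bl,\bmm}\|F_{\bz,\bl,\bmm}\|^2\le9^s\sum_\bz\int\Bigl(\sum_{\bh,\bl}p_{\bz,\bh,\bl}^2\Bigr)\Bigl(\sum_{\bh,\bmm}q_{\bz,\bh,\bmm}^2\Bigr)\dd\mu.
\]
Finally, Parseval's identity in the variables outside $\bz$ gives
\[
\sum_{\bh,\bl}p_{\bz,\bh,\bl}^2=\sum_{\bu\supseteq\bz}2^{|\bu\setminus\bz|}\,\mathrm P_\bz(p_\bu^2)\le2^s\,\mathrm R_\bz p.\qedhere
\]
\end{proof}

From now on, $U\ne\{\emptyset\}$ is a family of subsets of $\D$ that contains $\emptyset$ and whose members have at most $s$ elements. It need not be downward closed. For arbitrary integer bandwidths $N_\bu\ge2$, with $N_\emptyset:=2$, the \textbf{grouped index set} is
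\begin{equation}\label{eq:grouped}
\I(U):=\bigcup_{\bu\in U}\bigl\{\bk\in\N_0^d:\ \supp\bk=\bu,\ \|\bk\|_\infty<N_\bu\bigr\}.
\end{equation}
We write $n=|\I(U)|$ and $\bp(\bx)=(\varphi_\bk(\bx))_{\bk\in\I(U)}$, and $\Pi(U)$ denotes the span of these functions. The first summand in \eqref{eq:Mstar} is
\[
\Lambda:=\max_{\bv\subseteq\D}\ \sum_{\bu\in U,\ \bu\supseteq\bv}N_\bu^{|\bu|+\alpha|\bv|}.
\]
The \textbf{fourth-moment operator} acts on symmetric $n\times n$ matrices by
\begin{equation}\label{eq:Phi}
\Phi(\mA):=\int(\bp^\top\mA\bp)\,\bp\bp^\top\dd\mu.
\end{equation}
It preserves the semidefinite order and is self-adjoint for the trace inner product.

\begin{lemma}\label{lem:Phi}
Let $\mS$ be the block diagonal matrix with the blocks $\mS_\bu:=72^s\,\mS_{N_\bu}^{\otimes|\bu|}$, $\bu\in U$. Then
\[
\Phi(\mI)\preceq144^s\Lambda\,\mI\qquad\text{and}\qquad\Phi(\mA)\preceq\tr(\mA)\,\mS\quad\text{for all }\mA\succeq0.
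\]
\end{lemma}

\begin{proof}
Let $p,q\in\Pi(U)$ have the coefficient vectors $\bm c$ and $\bm b$. By \eqref{eq:Kup} we have for every $\bz$
\[
\sum_{\bk\in\I(U)}\mathrm R_\bz\varphi_\bk=\sum_{\bu\in U,\ \bu\supseteq\bz}(N_\bu-1)^{|\bu\setminus\bz|}\prod_{i\in\bz}K_{N_\bu}(x_i)\le2^s\Lambda.
\]
Lemma~\ref{lem:product} therefore gives $\bm c^\top\Phi(\mI)\bm c=\sum_\bk\|p\varphi_\bk\|^2\le144^s\Lambda\|p\|^2$.

Lemma~\ref{lem:SN} says that $(\varphi_k(x)\varphi_l(x))_{k,l=1}^{N-1}\preceq\mS_N$ for every $x$. Inequalities between positive semidefinite matrices are preserved under Kronecker products, so $72^s\sum_\bu\|p_\bu\|_\infty^2\le\bm c^\top\mS\bm c$. Since $\mathrm R_\bz p\le\sum_\bu\|p_\bu\|_\infty^2$, Lemma~\ref{lem:product} yields
\[
\bm c^\top\Phi(\bm b\bm b^\top)\bm c=\|pq\|^2\le\bm c^\top\mS\bm c\ \|q\|^2.
\]
This is the second claim for $\mA=\bm b\bm b^\top$. The general case follows from the spectral decomposition.
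\end{proof}

\section{Approximation Method}\label{sec:method}

Let $\bx_1,\dots,\bx_M$ be i.i.d.\ nodes with distribution $\mu$, and let $y_1,\dots,y_M$ be the data. For weights $w_j\ge0$ we consider the problem
\begin{equation}\label{eq:ls}
\min_{p\in\Pi(U)}\ \sum_{j=1}^Mw_j\,|y_j-p(\bx_j)|^2.
\end{equation}
In other words, the system matrix $\bm F=(\varphi_\bk(\bx_j))_{j,\bk}$ is preconditioned by $\bm W=\operatorname{diag}(\sqrt{w_j})$. With $\bp_j:=\bp(\bx_j)$, the matrix of the normal equation is
\[
\mG:=\bm F^\top\bm W^2\bm F=\sum_{j=1}^Mw_j\,\bp_j\bp_j^\top.
\]

\subsection{Least Squares and Sequential Weights}\label{sec:weights}

This subsection does not use polynomials. Here $\mu$ may be any probability measure and $\bp$ any vector of $n$ real orthonormal functions in $\mathrm L_4(\mu)$. We assume that the operator \eqref{eq:Phi} satisfies
\begin{equation}\label{eq:hyp}
\Phi(\mI)\preceq\lambda\mI\qquad\text{and}\qquad\Phi(\mA)\preceq\tr(\mA)\,\mS\quad\text{for all }\mA\succeq0
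\end{equation}
with a number $\lambda$ and a matrix $\mS\succ0$.

Given $\eps\in(0,1)$, we put $\eta=\eps/4$ and define for $j=1,\dots,M$
\begin{equation}\label{eq:weights}
\mY_j:=\bigl(\eta M+(1+\eta)j\bigr)\mI-\sum_{i<j}w_i\,\bp_i\bp_i^\top,\qquad w_j:=\frac1{1+2\,\bp_j^\top\mY_j^{-1}\bp_j}.
\end{equation}
A node thus receives a small weight if it points in a direction where little room is left below a moving upper barrier. We have $\mY_1\succ0$. If $\mY_j\succ0$, then $w_j\in(0,1]$ and $w_j\bp_j^\top\mY_j^{-1}\bp_j<1/2$, so that $\mY_j-w_j\bp_j\bp_j^\top\succ0$ by Lemma~\ref{lem:rankone}. Hence the recursion is well defined for all nodes.

The following lemma will be applied to each end of the spectrum. We call a quantity with index $j$ \emph{predictable} if it is a measurable function of $\bx_1,\dots,\bx_{j-1}$.

\begin{lemma}\label{lem:barrier}
Let $\mX_0^+\succ0$ be deterministic. For $j=1,\dots,M$, let $\mX_j\succ0$ be a predictable matrix and $\sigma_j(\bx)=\bp(\bx)^\top\mX_j^{-1}\bp(\bx)$. Let $a_j(\cdot)$ be a predictable function with $|a_j|\le1$ and $1+a_j\sigma_j\ge1/2$, and put $\mX_j^+=\mX_j+a_j(\bx_j)\bp_j\bp_j^\top$. Suppose that
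\begin{equation}\label{eq:drift}
\mX_j-\mX_{j-1}^++\int\frac{a_j}{(1+a_j\sigma_j)^2}\,\bp\bp^\top\dd\mu\ \succeq\ \eta\mI,\qquad j=1,\dots,M.
\end{equation}
Then for every $t>0$ we have, with probability at least $1-\tr\exp(-t\mS^{-1})$,
\[
\eta\,\Phi\Bigl(\sum_{j=1}^M\mX_j^{-1}\Bigr)\preceq t\mI+\Phi\bigl(\log\mX_M^+-\log\mX_0^+\bigr).
\]
\end{lemma}

\begin{proof}
Let $\Psi(\mA)=\mS^{-1/2}\Phi(\mA)\mS^{-1/2}$. This map preserves the order, and $0\preceq\Psi(\mA)\preceq\tr(\mA)\mI$ for $\mA\succeq0$. We define
\[
\mZ_j:=-\Psi\bigl(\log\mX_j^+-\log\mX_j\bigr),\qquad\bm D_j:=\Psi\bigl(\eta\mX_j^{-1}+\log\mX_{j-1}^+-\log\mX_j\bigr),
\]
and note that $\bm D_j$ is predictable.

Write $a=a_j(\bx_j)$, $\sigma=\sigma_j(\bx_j)$ and $z=\log(1+a\sigma)$. By Lemma~\ref{lem:rankone}, all eigenvalues of $\mZ_j$ lie between $0$ and $-z$. For $y$ between $0$ and $-z$, the mean value theorem gives $\e^y\le1+\e^{-z}y$, whatever the sign of $z$. Using Lemma~\ref{lem:rankone} once more, we find
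\[
\e^{\mZ_j}\preceq\mI+\frac{\mZ_j}{1+a\sigma}\preceq\mI-\frac a{(1+a\sigma)^2}\,\Psi\bigl(J_{\mX_j}(\bp_j\bp_j^\top)\bigr).
\]
Let $\E_j$ denote integration over $\bx_j$. Then \eqref{eq:drift} and \eqref{eq:concave} imply
\[
\E_j\,\e^{\mZ_j}\preceq\mI-\Psi\bigl(J_{\mX_j}(\eta\mI+\mX_{j-1}^+-\mX_j)\bigr)\preceq\mI-\bm D_j.
\]
Since $\log\mA\preceq\mA-\mI$ for $\mA\succ0$, it follows that $\bm D_j+\log\E_j\,\e^{\mZ_j}\preceq0$.

We now apply \eqref{eq:lieb} conditionally for $j=M,M-1,\dots,1$ and use that $\tr\exp$ is monotone. This yields
\[
\E\tr\exp\Bigl(\sum_{j=1}^M(\mZ_j+\bm D_j)-t\mS^{-1}\Bigr)\le\tr\exp(-t\mS^{-1}).
\]
By Markov's inequality, the trace on the left is less than $1$ with the asserted probability, and then the matrix in the exponent is negative definite. The sum telescopes to
\[
\sum_{j=1}^M(\mZ_j+\bm D_j)=\Psi\Bigl(\eta\sum_{j=1}^M\mX_j^{-1}+\log\mX_0^+-\log\mX_M^+\Bigr).
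\]
Multiplying by $\mS^{1/2}$ from both sides completes the proof.
\end{proof}

\begin{theorem}\label{thm:general}
Assume \eqref{eq:hyp}, and let $\eps\in(0,1)$ and $M\ge128\,\eps^{-2}\lambda$. Then the weights \eqref{eq:weights} satisfy
\begin{equation}\label{eq:spectrum}
(1-\eps)\mI\preceq\frac1M\mG\preceq(1+\eps)\mI
\end{equation}
with probability at least $1-2\tr\exp\bigl(-\eps^2M\mS^{-1}/64\bigr)$. The upper bound holds for all nodes.
\end{theorem}

\begin{proof}
Let $\tau_j(\bx)=\bp(\bx)^\top\mY_j^{-1}\bp(\bx)$ and $\omega_j=1/(1+2\tau_j)$. These functions are predictable, and $w_j=\omega_j(\bx_j)$.

\emph{The upper barrier.} Put $\mY_0^+=\eta M\mI$ and $\mY_j^+=\mY_j-w_j\bp_j\bp_j^\top$. Then $\mY_j-\mY_{j-1}^+=(1+\eta)\mI$ and
\[
\frac{\omega_j}{(1-\omega_j\tau_j)^2}=\frac{1+2\tau_j}{(1+\tau_j)^2}\le1.
\]
Because $\int\bp\bp^\top\dd\mu=\mI$, the assumptions of Lemma~\ref{lem:barrier} hold with $\mX_j=\mY_j$ and $a_j=-\omega_j$. Moreover,
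\begin{equation}\label{eq:YM}
0\prec\mY_M^+=(1+2\eta)M\mI-\mG,
\end{equation}
which proves the upper bound in \eqref{eq:spectrum}.

\emph{The lower barrier.} This sequence is needed only for the analysis. Starting from $\mV_0^+=\eta M\mI$, we define $\mV_j\succ0$ implicitly by
\begin{equation}\label{eq:implicit}
\mV_j=\mV_{j-1}^+-(1-\eta)\mI+2\Phi\bigl(\mY_j^{-1}+\mV_j^{-1}\bigr),\qquad\mV_j^+:=\mV_j+w_j\bp_j\bp_j^\top.
\end{equation}
To see that this is possible, let $\bm C=\mV_{j-1}^+-(1-\eta)\mI+2\Phi(\mY_j^{-1})$ and consider the strictly concave function
\[
\mA\mapsto\log\det\mA-\tr(\bm C\mA)-\int(\bp^\top\mA\bp)^2\dd\mu,\qquad\mA\succ0.
\]
The integral is at least $(\tr\mA)^2$, so the function tends to $-\infty$ at infinity and at the boundary of the cone. It therefore has a unique maximizer, which depends continuously on $\bm C$ and satisfies $\mA^{-1}=\bm C+2\Phi(\mA)$. Thus $\mV_j:=\mA^{-1}$ is predictable and solves \eqref{eq:implicit}.

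With $\sigma_j=\bp^\top\mV_j^{-1}\bp$ we have
\[
\frac{\omega_j}{(1+\omega_j\sigma_j)^2}\ge\omega_j(1-2\omega_j\sigma_j)\ge1-2\tau_j-2\sigma_j.
\]
The integral of the right-hand side against $\bp\bp^\top$ equals $\mI-2\Phi(\mY_j^{-1}+\mV_j^{-1})$. In view of \eqref{eq:implicit}, the assumptions of Lemma~\ref{lem:barrier} also hold with $\mX_j=\mV_j$ and $a_j=\omega_j$. Summing \eqref{eq:implicit} over $j$ gives
\begin{equation}\label{eq:VM}
0\prec\mV_M^+=\mG-(1-2\eta)M\mI+2\mQ,\qquad\mQ:=\Phi\Bigl(\sum_{j=1}^M\bigl(\mY_j^{-1}+\mV_j^{-1}\bigr)\Bigr)\succeq0.
\end{equation}

\emph{Combining the barriers.} Let $\rho=\|\mQ\|/(\eta M)$. The matrix $\mG$ cancels in the sum of \eqref{eq:YM} and \eqref{eq:VM}, and therefore
\[
\log\frac{\mY_M^+}{\eta M}+\log\frac{\mV_M^+}{\eta M}\preceq\frac{\mY_M^++\mV_M^+}{\eta M}-2\mI=2\mI+\frac{2\mQ}{\eta M}\preceq2(1+\rho)\mI.
\]
We apply Lemma~\ref{lem:barrier} to both barriers with $t=\eta^2M/4=\eps^2M/64$ and add the results. With probability at least $1-2\tr\exp(-t\mS^{-1})$ we obtain
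\[
\eta\mQ\preceq2t\mI+2(1+\rho)\Phi(\mI).
\]
Since $\lambda\le\eta^2M/8$, taking norms gives $\rho\le\frac12+\frac14(1+\rho)$, that is, $\rho\le1$. Now \eqref{eq:VM} shows that $\mG\succeq(1-4\eta)M\mI=(1-\eps)M\mI$.
\end{proof}

\begin{remark}
By the Cauchy--Schwarz inequality, \eqref{eq:hyp} always holds with $\mS=\beta\mI$, where $\beta$ is the maximum of $\int p^4\dd\mu$ over all normalized $p$ in the span of the system. Hence $M\ge128\,\eps^{-2}\bigl(\lambda+\beta\log(2n/\delta)\bigr)$ nodes are enough for any orthonormal system. No supremum norm appears, and the logarithm does not multiply $\lambda$.
\end{remark}

\subsection{Chebyshev and Uniformly Distributed Nodes}\label{sec:upper}

We return to the polynomial bases and the index sets \eqref{eq:grouped}.

\begin{theorem}\label{thm:upper}
Let $\I(U)$ be a grouped index set \eqref{eq:grouped} with superposition threshold $s$. Let the nodes be i.i.d.\ and either Chebyshev distributed, with the Chebyshev basis, or uniformly distributed, with the Legendre basis. If $\eps\in(0,1)$, $\delta\in(0,1/2]$ and
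\[
M\ge256\cdot576^s\,\eps^{-2}\,M^\ast(\delta),
\]
then the weights \eqref{eq:weights} satisfy \eqref{eq:spectrum} with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:Phi}, Theorem~\ref{thm:general} applies with $\lambda=144^s\Lambda$. It remains to show that $2\tr\exp(-t\mS^{-1})\le\delta$ for $t=\eps^2M/64\ge4\cdot576^sM^\ast(\delta)$.

For Chebyshev nodes we have $\mS\preceq144^sL_1\mI$. From $\log(2y)\le y$ and $n\le\Lambda$ we get
\[
L_1\log\frac{2n}\delta=L_1\log\frac{2n}{L_1}+L_1\log\frac{L_1}\delta\le M^\ast(\delta).
\]
Hence $2\tr\exp(-t\mS^{-1})\le2n\exp\bigl(-M^\ast(\delta)/L_1\bigr)\le\delta$.

For uniform nodes, let $\bu\in U$ be the set that belongs to $L_i$. Lemma~\ref{lem:SN} gives $\|\mS_\bu\|_{\mathrm F}\le576^sL_i^2$. The eigenvalues of $\mS_\bu$ can thus be written as $576^sL_i^2\,y_k$ with $y_k>0$ and $\sum_ky_k^2\le1$. Put $r=t/(576^sL_i^2)$, so that $r\ge4\log(i/\delta)>2$. The function $y^{-2}\e^{-r/y}$ is increasing on $(0,1]$, and therefore
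\[
\tr\exp(-t\mS_\bu^{-1})=\sum_k\e^{-r/y_k}\le\e^{-r}\sum_ky_k^2\le(\delta/i)^4.
\]
Summing over the blocks, we obtain $2\tr\exp(-t\mS^{-1})\le2\delta^4\sum_ii^{-4}\le\delta$.
\end{proof}

The usual argument for least squares, cf.\ \cite{CDL}, turns this into an error bound.

\begin{corollary}\label{cor:error}
Under the assumptions of Theorem~\ref{thm:upper}, let $\Omega$ be the event \eqref{eq:spectrum}. On $\Omega$, the Moore--Penrose inverse of $\bm W\bm F$ has norm at most $((1-\eps)M)^{-1/2}$. Suppose further that $f\in\mathrm L_2(\mu)$ and $y_j=f(\bx_j)+\xi_j$, where the $\xi_j$ are centered, have variance at most $\nu^2$, and are independent of each other and of the nodes. Then the solution $\tilde f$ of \eqref{eq:ls} satisfies
\[
\E\bigl[\mathbf 1_\Omega\|f-\tilde f\|^2\bigr]\le\frac{2-\eps}{1-\eps}\,\min_{p\in\Pi(U)}\|f-p\|^2+\frac{\nu^2n}{(1-\eps)M}.
\]
\end{corollary}

\begin{proof}
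The first claim is immediate. Let $p$ be the orthogonal projection of $f$ onto $\Pi(U)$. Then $\tilde f=p+g+h$, where $g$ and $h$ solve \eqref{eq:ls} for the data $(f-p)(\bx_j)$ and $\xi_j$, respectively. Since $w_j\le1$, we have on $\Omega$
\[
(1-\eps)M\|g\|^2\le\sum_jw_j\,g(\bx_j)^2\le\sum_j(f-p)(\bx_j)^2,
\]
and the last sum has expectation $M\|f-p\|^2$. Given the nodes, $h$ is centered, and the expectation of $\|h\|^2$ is at most $\nu^2\tr\mG^{-1}\le\nu^2n/((1-\eps)M)$. The result follows from $\|f-\tilde f\|^2=\|f-p\|^2+\|g+h\|^2$.
\end{proof}

\begin{remark}
The weights depend on the nodes but not on the data. A direct implementation of \eqref{eq:weights} takes $\mathcal O(Mn^3)$ operations, which is more than one dense least-squares solve. Our result concerns the number of nodes, and we do not claim a fast algorithm for the weights.
\end{remark}

\begin{remark}\label{rem:basis}
If $\I(U)$ is downward closed, the Legendre and the Chebyshev basis span the same space. For uniform nodes, however, the Chebyshev basis cannot in general be repaired by weights unless $M$ is exponential in $d$. Suppose that $U$ contains all singletons with bandwidth at least $3$, and let $T_2(x)=\sqrt2(2x^2-1)$. For $x$ uniform on $[-1+\vartheta,1-\vartheta]$ with $0\le\vartheta<1$, the mean of $T_2(x)$ is at most $-\sqrt2/3$. By Hoeffding's inequality, with probability at least $1-M\e^{-d/72}$ the function $q=d^{-1/2}\sum_iT_2(x_i)$ satisfies $q^2\ge d/18$ at every node. Both $q$ and the constant $1$ have Chebyshev coefficient vectors of length one. On this event, every weighted Gram matrix of the Chebyshev basis is therefore singular or has condition number at least $d/18$.

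We also note that the proof of \cite[Theorem~5]{PS} identifies the complement of the inner cube with two corner cubes, which is correct only for $d=1$. We do not use that result.
\end{remark}

\subsection{Lower Bounds for Arbitrary Weights}\label{sec:lower}

For $\kappa\ge1$ we call the nodes \textbf{$\kappa$-deficient} if there are no weights $w_j\ge0$ with $\mI\preceq\mG\preceq\kappa\mI$. Since weights can be rescaled, this means that no diagonal preconditioner makes $\mG$ invertible with condition number at most $\kappa$.

In one variable, gaps between the nodes near the endpoints are a known cause of instability, see \cite{APS,XZ}. We use localized polynomials to exploit such gaps for all weights at once. We write $\theta_i=\arccos|x_i|\in[0,\pi/2]$ and note that the density of $\theta_i$ is comparable to $\theta^\alpha$. A \emph{center} for $\emptyset\ne\bu\in U$ is a vector $\bm a\in[0,\pi/4]^\bu$, where only $\bm a=\bm0$ is allowed if $\alpha=1$. The constants $C_s,c_s>0$ depend only on $s$ and may change from line to line.

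\begin{lemma}\label{lem:needle}
There are constants $R,b\ge1$, depending only on $s$ and $\kappa$, such that the following holds for every $\emptyset\neq\bu\in U$ and every center $\bm a$.
\begin{enumerate}
\item[(i)] The box $B(\bu,\bm a):=\{\bx:|\theta_i-a_i|<R/N_\bu\text{ for all }i\in\bu\}$ has measure at most $bN_\bu^{-(1+\alpha)|\bu|}$. If it contains no node, then the nodes are $\kappa$-deficient.
\item[(ii)] If $\alpha=1$, there is $p\in\Pi(U)$ with $\|p\|=1$ and $\int p^2\prod_{i\in\bu}(1+N_\bu\theta_i)\dd\mu\le C_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=N_\bu$ and $m=\lfloor(N+2)/4\rfloor$, so that $N/5\le m\le N/2$. With the Fej\'er kernel $F(\theta)=\bigl(\sin(m\theta)/(m\sin\theta)\bigr)^2$ we define
\[
g_a(\cos\theta):=F(\theta-a)+F(\theta+a),\qquad0\le a\le\pi/4.
\]
This is an even algebraic polynomial of degree at most $2m-2$. For $\theta\in[0,\pi/2]$ we have $|\theta-a|\le\theta+a\le3\pi/4$. Hence, with absolute constants,
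\begin{equation}\label{eq:decay}
0\le g_a(\cos\theta)\le\frac C{(1+N|\theta-a|)^2},\qquad\text{and}\qquad\cos\theta\;g_a(\cos\theta)\ge c\quad\text{for }a\le\theta\le a+\frac1N.
\end{equation}
The polynomials $xg_a(x)$ and $xg_a(x)^2$ are odd and have degree at most $4m-3\le N-1$, so they lie in the span of $\varphi_1,\dots,\varphi_{N-1}$. By \eqref{eq:decay}, and because $a=0$ if $\alpha=1$, their squared norms are comparable to $N^{-1-\alpha}$.

Let $q$ and $p$ be the normalizations of $\prod_{i\in\bu}x_ig_{a_i}(x_i)$ and $\prod_{i\in\bu}x_ig_{a_i}(x_i)^2$. Both belong to $\Pi(U)$, and \eqref{eq:decay} gives $p^2\le C_sR^{-4}q^2$ outside $B(\bu,\bm a)$. We fix $R$ with $C_sR^{-4}<1/\kappa$. If the box contains no node and $\mI\preceq\mG\preceq\kappa\mI$, then
\[
1\le\sum_jw_j\,p(\bx_j)^2\le C_sR^{-4}\sum_jw_j\,q(\bx_j)^2\le C_sR^{-4}\kappa<1,
\]
a contradiction. Each side of the box has measure at most $C(R/N)^{1+\alpha}$, which proves (i). Claim (ii) follows from \eqref{eq:decay}, since $N^2\int_0^\infty(1+N\theta)^{-7}\theta\dd\theta$ is a finite constant.
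\end{proof}

\begin{theorem}\label{thm:lower}
For every $s$ and $\kappa\ge1$ there is a constant $c(s,\kappa)>0$ with the following property. Let the index set, the basis and the distribution of the nodes be as in Theorem~\ref{thm:upper}, and let $\delta\in(0,1/2]$. If $1\le M\le c(s,\kappa)M^\ast(\delta)$, then the nodes are $\kappa$-deficient with probability greater than $\delta$.
\end{theorem}

\begin{proof}
In this proof, the words ``small'', ``large'' and ``bounded'' refer to constants that depend only on $s$ and $\kappa$. We have $M^\ast(\delta)\le\Lambda+L_1^{1+\alpha}\log(1/\delta)+\Gamma$, where $\Gamma=L_1\log L_1$ for $\alpha=0$ and $\Gamma=\max_iL_i^2\log i$ for $\alpha=1$. It suffices to prove the claim when $M$ is at most a small multiple of one of these three terms.

\emph{Step 1: the term $\Lambda$.} If $M<n$, then $\mG$ is singular for all weights. We may therefore assume that $\Lambda>2\cdot4^sn$. This forces $\alpha=1$, because $\sum_\bu N_\bu^{|\bu|}\le2^sn$.

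Let $\bv$ attain the maximum in $\Lambda$. The sets with $N_\bu=2$ contribute at most $4^s|U|\le4^sn$ to the sum. Thus the family $U'=\{\bu\in U:\bu\supseteq\bv,\ N_\bu\ge3\}$ contributes at least $\Lambda/2$. Choose $\bu^\ast\in U'$ with the largest bandwidth $N$. We apply \eqref{eq:Klow} in the coordinates of $\bv$, and its consequence $K_{N_\bu}\ge cN_\bu/2$ in the other coordinates. This gives
\[
K(\bx):=\bp(\bx)^\top\bp(\bx)\ge\sum_{\bu\in U'}\prod_{i\in\bu}K_{N_\bu}(x_i)\ge c_s\Lambda\prod_{i\in\bv}(1+N\theta_i)^{-1}.
\]
The polynomial $p$ from Lemma~\ref{lem:needle}(ii) for $\bu^\ast$ consequently satisfies $\int p^2/K\dd\mu\le C_s/\Lambda$. If $\mI\preceq\mG\preceq\kappa\mI$, then $w_jK(\bx_j)\le\kappa$ for all $j$, and hence
\[
1\le\sum_jw_j\,p(\bx_j)^2\le\kappa\sum_j\frac{p(\bx_j)^2}{K(\bx_j)}.
\]
The last expression does not involve the weights. By Markov's inequality, it is at least $1$ with probability at most $C_s\kappa M/\Lambda$. This is less than $1/2$ if $M/\Lambda$ is small.

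\emph{Step 2: the term $L_1^{1+\alpha}\log(1/\delta)$.} We repeatedly use $1-y\ge\e^{-2y}$ for $0\le y\le1/2$. Let $\bu$ be the set that belongs to $L_1$. If $L_1\ge2b$, then $B(\bu,\bm0)$ contains no node with probability at least $\exp(-2bM/L_1^{1+\alpha})$. This exceeds $\delta$ when $M<L_1^{1+\alpha}\log(1/\delta)/(2b)$.

If $L_1<2b$, we fix $i\in\bu$ and consider the event that $x_i^2<1/(3^s\kappa)$ at all nodes. Its probability is $\gamma^M$ with a constant $\gamma\in(0,1)$, which exceeds $\delta$ if $M/\log(1/\delta)$ is small. On this event, the square of the basis function $\prod_{l\in\bu}\varphi_1(x_l)$ is less than $1/\kappa$ at every node. Comparison with the basis function $1$ shows that the nodes are $\kappa$-deficient.

\emph{Step 3: the term $\Gamma$ for Chebyshev nodes.} If $L_1$ is bounded, then $\Gamma/\Lambda$ is bounded and Step~1 applies. So let $L_1$ be large, and let $\bu$ be as in Step~2. The centers with coordinates in $(2R/N_\bu)\mathbb Z$ give at least $(\pi/(8R))^sL_1$ disjoint boxes, each of measure at most $b/L_1\le1/2$. Let $X$ count those that contain no node. For $M\le\Gamma/(4b)$ we have
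\[
\E X\ge\Bigl(\frac\pi{8R}\Bigr)^sL_1\,\e^{-2bM/L_1}\ge\Bigl(\frac\pi{8R}\Bigr)^s\sqrt{L_1}>2.
\]
For two disjoint boxes of measures $y$ and $y'$, the events of containing no node are negatively correlated, since $1-y-y'\le(1-y)(1-y')$. Thus $\operatorname{Var}X\le\E X$, and Chebyshev's inequality gives $\mathbb P(X=0)\le1/\E X<1/2$. The claim follows from Lemma~\ref{lem:needle}(i).

\emph{Step 4: the term $\Gamma$ for uniform nodes.} Let $\Gamma=L_i^2\log i$. Since $\Lambda\ge|U|\ge i$ and $\Lambda\ge L_1^2$, Step~1 applies if $i$ or $L_i$ is bounded. Assume that both are large, and consider the sets $\bu$ that belong to $L_1,\dots,L_i$. They satisfy $N_\bu\ge L_i^{1/s}$, so every side of $B(\bu,\bm0)$ has measure at most $1/2$.

These $i$ sets are nonempty and have at most $s$ elements, so their union has at least $i^{1/s}$ elements. Choose a minimal subfamily $\bu_1,\dots,\bu_r$ with the same union. Then $r\ge i^{1/s}/s$, and each $\bu_l$ contains a coordinate $i_l$ that lies in no other member of the subfamily.

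We condition on all coordinates of the nodes except $i_1,\dots,i_r$. Let $\gamma_l$ be the measure of one side of $B_l:=B(\bu_l,\bm0)$, and let $X_l$ count the nodes that satisfy the constraints of $B_l$ in the coordinates $\bu_l\setminus\{i_l\}$. The events that $B_l$ contains no node are conditionally independent, with conditional probabilities $(1-\gamma_l)^{X_l}\ge\e^{-2\gamma_lX_l}$.

We have $\E[\gamma_lX_l]=M\mu(B_l)\le bM/L_i^2$. With probability at least $3/4$, the average of the numbers $\gamma_lX_l$ is therefore at most $4bM/L_i^2$. In this case, convexity gives for $M\le\Gamma/(16bs)$
\[
\sum_{l=1}^r\e^{-2\gamma_lX_l}\ge r\,\e^{-8bM/L_i^2}\ge\frac{i^{1/(2s)}}s\ge2.
\]
Hence some $B_l$ contains no node with probability at least $\frac34(1-\e^{-2})>\frac12$. Lemma~\ref{lem:needle}(i) completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

Table~\ref{tab:examples} evaluates \eqref{eq:Mstar} for a common bandwidth $N$ and compares it with the sufficient sample size $\|K\|_\infty\log(n/\delta)$ from \cite{CDL}. The full model consists of all sets with at most $s\le d$ elements. Here a set $\bv$ with $r\le s$ elements gives a sum of order $d^{s-r}N^{s+r}$ for uniform nodes, and this is largest for $r=0$ or $r=s$. The path and the star consist of $\emptyset$, all singletons, and the pairs $\{i,i+1\}$ or $\{1,i\}$, respectively.

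\begin{table}[ht]
\centering
\begin{tabular}{@{}lllll@{}}
\toprule
terms&nodes&$n$&sufficient by \cite{CDL}&exact order $M^\ast(\delta)$\\
\midrule
full&uniform&$(dN)^s$&$d^sN^{2s}\log(dN/\delta)$&$(dN)^s+N^{2s}\log(d/\delta)$\\
full&Chebyshev&$(dN)^s$&$(dN)^s\log(dN/\delta)$&$(dN)^s+N^s\log(N/\delta)$\\
path&uniform&$dN^2$&$dN^4\log(dN/\delta)$&$dN^2+N^4\log(d/\delta)$\\
star&uniform&$dN^2$&$dN^4\log(dN/\delta)$&$dN^3+N^4\log(d/\delta)$\\
\bottomrule
\end{tabular}
\caption{Number of nodes for a bounded condition number, up to factors that depend on $s$ and on the condition number. The last column allows diagonal preconditioning.}
\label{tab:examples}
\end{table}

For the full model with fixed $s$, a constant oversampling factor suffices for uniform nodes exactly when $N^s\log(d/\delta)=\mathcal O(d^s)$. In this regime, both the quadratic dependence on the degree and the logarithm disappear. The path and the star have the same $n$ and the same $\|K\|_\infty$, yet for large $d$ their requirements differ by a factor of order $N$. No bound in terms of these two quantities alone can therefore be sharp.

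\section{Summary}

We studied diagonal preconditioning for least squares on grouped index sets, with i.i.d.\ uniform or Chebyshev nodes and the corresponding orthonormal basis. For a fixed superposition threshold and a fixed target condition number greater than one, the required number of nodes has the order $M^\ast(\delta)$ given in \eqref{eq:Mstar}. The sequential weights \eqref{eq:weights} attain this order, and no other nonnegative weights can improve it. Compared with \eqref{eq:PS}, no padding is needed and the exponential dependence on $d$ is gone.

We have not determined the optimal dependence on $s$ and $\eps$. It also remains open whether the same order can be reached for every grouped index set by weights that cost only a few fast transforms to compute.

\end{document}
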